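\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gain}{\mathrm{gain}}

\title{Decision tree heuristics can fail almost maximally,\\ for every amount of smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree of depth $k$ depends on fewer than $2^k$ variables, so under a smoothed product distribution, greedy heuristics such as ID3 and CART learn it by depth $2^k$. Blanc, Lange, Qiao, and Tan (RANDOM 2021) showed that depth $2^{\Omega(\delta k)}$ can be necessary to get below error $\Omega(\delta)$, when all biases lie in $[\delta,1-\delta]$.

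We show that the trivial upper bound is tight up to a factor polynomial in $k$. We construct depth-$k$ targets on which, for every smoothed balanced product distribution, these heuristics have error at least $\frac12-\frac1k$ until they reach depth $2^k/\poly(k)$. This holds for every fixed $\delta$, every fixed amount of smoothing, and every strictly concave impurity function. Our target leads the heuristic to measure the perturbed biases and then to cancel their effect with its own queries.
\end{abstract}

\section{Introduction}

ID3~\cite{Qui86}, C4.5~\cite{Qui93}, and CART~\cite{BFSO84} grow a decision tree from the root down. Each is specified by a concave \emph{impurity function} $\G:[0,1]\to[0,1]$, such as binary entropy, the Gini function $4p(1-p)$, or the function $2\sqrt{p(1-p)}$ of Kearns and Mansour~\cite{KM96}. At each node, the heuristic queries the variable with the largest \emph{purity gain}: the expected drop in the value of $\G$ at the fraction of positive labels. It recurses on both children until a stopping rule applies. We study the following question.

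\begin{quote}
\textsl{If the target is a decision tree of depth $k$, how deep must these heuristics grow their hypothesis before it is accurate?}\hfill$(\diamondsuit)$
\end{quote}

\subsection{Background and prior work}

\paragraph{Smoothed analysis.}
Under the uniform distribution, no bound in terms of $k$ is possible. For the parity of two variables all gains vanish, and the heuristic may query irrelevant variables until it runs out of them. This example disappears once the bias of each variable is randomly perturbed. Such \emph{smoothed product distributions} are due to Kalai, Samorodnitsky, and Teng~\cite{KST09}. Brutzkus, Daniely, and Malach~\cite{BDM20} proved that under them the heuristics learn $k$-juntas at depth $k$. This gives an upper bound of $2^k$ for $(\diamondsuit)$. They conjectured that their guarantee extends from juntas to depth-$k$ trees.

\paragraph{An exponential lower bound.}
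Blanc, Lange, Qiao, and Tan~\cite{BLQT21} refuted the conjecture. They gave targets of depth $O(m/\delta)$ on which the heuristics have error $\Omega(\delta)$ below depth $2^m$, whenever all biases lie in $[\delta,1-\delta]$. To our knowledge this is the best lower bound for $(\diamondsuit)$ in the smoothed setting. In terms of the target depth $k$ it is $2^{\Theta(\delta k)}$, and with their parameters it is below $2^{k/3}$ for every $\delta$. Their formal statement also requires $\G''$ to be bounded, which holds for the Gini function but not for entropy.

\subsection{This work: A near-optimal lower bound}

We answer $(\diamondsuit)$ in the smoothed setting up to a factor of $\poly(k)$.

\begin{theorem}[Our main result; informal]\label{thm:intro}
There are depth-$k$ decision trees $f_k$ with the following property. For every smoothed balanced product distribution, with high probability over the smoothing, every impurity-based heuristic has error $\frac12-o(1)$ on $f_k$ unless its hypothesis has depth $2^k/\poly(k)$.
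\end{theorem}

So the worst-case depth is $2^{k-O(\log k)}$, and the leading term of the exponent depends neither on $\delta$ nor on the amount of smoothing. The proof also bounds size. A target with at most $s$ leaves can force a hypothesis with $2^{s/\mathrm{polylog}(s)}$ leaves, while $2^s$ leaves always suffice.

Theorem~\ref{thm:intro} uses the randomness of the perturbation, whereas the bound of~\cite{BLQT21} holds for every balanced product distribution. In that wider setting, our warm-up (Theorem~\ref{thm:warm}) keeps their exponent $\Theta(\delta k)$, raises the error to nearly $\frac12$, and covers entropy. As in~\cite{BLQT21}, gains are taken with respect to the distribution rather than a sample.

\subsection{Related work}

Blanc, Lange, and Tan~\cite{BLT20a,BLT20b} proved quasipolynomial upper and lower bounds on size, for influence-based splitting and for impurity-based splitting on monotone targets. Soltani Moakhar et al.~\cite{SGBH26} extended the influence-based upper bound to product distributions. Tan, Klusowski, and Balasubramanian~\cite{TKB24} proved exponential sample lower bounds for greedy trees on sparse targets under the uniform distribution.

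We borrow several ideas. From~\cite{BLQT21} we take the plan of stalling the heuristic on the memory bits of an addressing function, and the use of codes to obtain almost uniform values (Lemma~\ref{lem:die}). Approximating a number by deleting random weights rests on Lueker's subset sum theorem~\cite{Lue98}, which Pensia et al.~\cite{PRNVP20} applied in this way to network pruning. Making a fixed learning rule carry out a designed computation has a precedent in the universality results for gradient descent~\cite{AS20,Wel20}. There the network is designed, and here the target is.

\section{Preliminaries}

Our targets are functions $f:\zo^n\to\{\pm1\}$. A product distribution is given by its biases $p_i=\Pr[x_i=1]$. It is \emph{$\delta$-balanced} if all $p_i\in[\delta,1-\delta]$.

\begin{definition}[Smoothed distributions~\cite{BDM20,BLQT21}]
A \emph{$c$-smoothed $\delta$-balanced} product distribution has independent random biases, with $p_i$ uniform on $[\hat p_i-c,\hat p_i+c]$ for some fixed centers $\hat p_i\in(\delta+c,1-\delta-c)$.
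\end{definition}

We assume that no tree repeats a variable along a path. A node is described by a \emph{state} $z\in[0,1]^n$, where $z_i\in\zo$ if variable $i$ has been \emph{fixed} and $z_i=p_i$ if it is \emph{free}. We identify $F:\zo^n\to\mathbb R$ with its multilinear extension, so $F(z)$ is the conditional mean of $F$ at the node. The \emph{slope} of a free variable $i$ is
\[\partial_iF(z)=F(z^{i\to1})-F(z^{i\to0}).\]
Bounds on slopes refer to absolute values, and maxima range over free variables. A state is \emph{adjacent} to $z$ if it is obtained from $z$ by fixing at most one more variable. If two functions are within $\zeta$ at all states adjacent to $z$, their slopes at $z$ are within $2\zeta$.

If $z$ is the state of the leaf that a random input reaches, then under any labeling of the leaves,
\begin{equation}\label{eq:error}
\text{error}\ \ge\ \tfrac12-\tfrac12\,\E|f(z)|.
\end{equation}
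With $H(\mu)=\G(\frac{1+\mu}2)$, the purity gain of variable $i$ at $z$ is
\[\gain(i)=H(f(z))-\E_{x_i}H\big(f(z)+(x_i-p_i)\partial_if(z)\big).\]

\begin{definition}[Greedy trees]
A tree is \emph{$\beta$-greedy} for $f$ if at every internal node the queried variable $i$ satisfies $|\partial_if|\ge\beta\max_j|\partial_jf|$.
\end{definition}

\begin{lemma}\label{lem:gain}
Let $\G$ be strictly concave, $p$ be $\delta$-balanced, and $t\in(0,1]$. If every query of a tree has at least $t$ times the largest purity gain, then the tree is $t\delta$-greedy.
\end{lemma}

\begin{proof}
Suppose $|\partial_jf|<t\delta|\partial_if|$, and let $\mu=f(z)$. The function $\phi(s)=H(\mu)-\E H(\mu+s(x_i-p_i)\partial_if)$ is convex and $\phi(0)=0$, so $\phi(t)\le t\cdot\gain(i)$. Both values of $\mu+(x_j-p_j)\partial_jf$ lie strictly between the two values of $\mu+t(x_i-p_i)\partial_if$. There $H$ is strictly above its chord, so $\gain(j)<\phi(t)$. Hence $j$ is not queried.
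\end{proof}

Lower bounds for greedy trees therefore cover all three impurity functions above, any tie-breaking or stopping rule, and approximate maximization. They also cover maximizing the gain ratio, which differs from the gain by a factor bounded in terms of $\delta$.

\begin{fact}\label{fact:generic}
With probability $1$ over the smoothing, every nonconstant restriction of $f$ has a variable of nonzero slope.
\end{fact}

Indeed, each of the finitely many such restrictions has a slope that is a nonzero polynomial in $p$. So a greedy tree queries only relevant variables until $f$ becomes constant, which gives the upper bound $2^k-1$.

A \emph{die} with $M$ faces and error $\zeta$ is a $\Z_M$-valued function whose law is within $\ell_1$ distance $\zeta$ of uniform. We require this for every $\delta$-balanced $p$ and every state in which at most one of its variables is fixed.

\begin{lemma}[Following~\cite{BLQT21}]\label{lem:die}
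For $\zeta\le\frac12$, there is such a die on $O(\delta^{-1}\log(M/\zeta))$ variables.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log_2(2M/\zeta)\rceil$, and take $d=O(\ell/\delta)$ with $(1-2\delta)^{d-1}\le4^{-\ell}$. By the Gilbert--Varshamov bound, there are $\ell$ parities on $O(\ell+d)$ variables such that every nonempty sum of them involves at least $d$ variables. With at most one variable fixed, each such sum has bias at most $4^{-\ell}$. By Fourier inversion, the $\ell$ parities are jointly within $\ell_1$ distance $2^{-\ell}$ of uniform. Read them as an integer and reduce modulo $M$. This adds at most $M2^{-\ell}$ to the error.
\end{proof}

A \emph{switch} with modulus $M$ and error $\zeta$ is a function $R=M\cdot\Ind[D=0]$, where $D$ is a die with $M$ faces and error $\zeta/2M$. It is \emph{untouched} if all its variables are free. An untouched switch has mean $1\pm\zeta$ and slopes at most $\zeta$. However, $R(x)=0$ except with probability $2/M$, so querying all its variables almost always turns it off. Every die and switch below uses its own fresh variables, and we write $R$ also for the set of variables of $R$.

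\begin{fact}[Lueker~\cite{Lue98}; see {\cite[Theorem 1]{CAG23}}]\label{fact:lueker}
There is a universal constant $A$ such that the following holds for $\eta\in(0,\frac13)$ and $N\ge A\log(1/\eta)$. If $W_1,\dots,W_N$ are independent and uniform on $[-1,1]$, then with probability at least $1-\eta$, every number in $[-1,1]$ is within $\eta$ of a subset sum of the $W_i$.
\end{fact}

\section{Proof overview and formal statements of our results}

The addressing function $G(a,y)=2y_a-1$ has $m$ address bits $a$ and $2^m$ memory bits $y$. We want the heuristic to query all the memory bits before it learns the address, so all other variables must have exponentially small slopes. In~\cite{BLQT21} this is achieved by generating the address with a die, which multiplies the depth by $\Theta(1/\delta)$. We can afford to add only $O(\log k)$.

Suppose the target had access to almost perfect dice of depth $O(\log k)$, and to a vector $q$ exponentially close to the biases of the address bits. It could then sample a term from a constant-order Taylor expansion of $G(q,y)$ around $a$. The mean of the result would be almost proportional to $G(q,y)$, which does not depend on $a$ at all.

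The target is chosen before $p$, so it has neither. But the choices of the heuristic depend on $p$, and by querying some switches and not others, the heuristic stores information in the restricted function. In Section~\ref{sec:steer} we build \emph{controllers}, functions on which a greedy heuristic must turn off switches according to a rule of our choice. In Section~\ref{sec:main} we use them to make the heuristic store $q$ and tune the dice. A controller works only if the die leading to it is already accurate. We therefore use a sequence of controllers, each of which tunes that die for the next.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro}]\label{thm:main}
Fix $\delta\in(0,\frac12)$. There are a constant $C=C(\delta)$ and functions $f_1,f_2,\dots$ such that:
\begin{enumerate}
\item $f_k$ is computable by a decision tree of depth $k$.
\item Fix any $c\in(0,\frac12-\delta)$ and $\beta\in(0,1]$, and let $k\ge k_0(\delta,c,\beta)$. For every $c$-smoothed $\delta$-balanced product distribution, with probability at least $1-\frac1k$ over the smoothing, every $\beta$-greedy tree for $f_k$ with at most $2^{2^k/k^C}$ leaves has error at least $\frac12-\frac1k$. In particular, so does every $\beta$-greedy tree of depth at most $2^k/k^C$.
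\end{enumerate}
\end{theorem}

\begin{theorem}[Without smoothing]\label{thm:warm}
For $\delta\in(0,\frac12]$, $\beta\in(0,1]$ and $m\ge1$, there is a decision tree $f$ of depth $O((m+\log\frac1\beta)/\delta)$ with the following property. Under every $\delta$-balanced product distribution, every $\beta$-greedy tree for $f$ of depth at most $2^m$ has error at least $\frac12-2^{-m}$.
\end{theorem}

In Sections~\ref{sec:steer} and~\ref{sec:main}, the constructions and their depth bounds depend only on $\delta$. Asymptotic notation in the analysis may also depend on $c$ and $\beta$.

\section{Warm-Up: A Weaker Bound Without Smoothing}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Let $\kappa=2^{-m}/(2^m+1)$. Roll a die of error $\beta\kappa/4$ whose faces are the pairs $(a,j)\in\zo^m\times\{0,\dots,2^m\}$, and output $(-1)^j(2y_a-1)$. Whenever at most one variable of the die is fixed,
\[f(z)=\kappa\sum_a(2z_{y_a}-1)\pm\beta\kappa/4 .\]
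So while the die is untouched, each free memory bit has slope at least $\kappa$, and every other variable has slope at most $\beta\kappa/2$. The first $2^m$ queries on every path are therefore memory bits. Every leaf has $|f(z)|\le(2^m+1)\kappa=2^{-m}$, and~\eqref{eq:error} finishes the proof.
\end{proof}

\section{Steering a Greedy Heuristic}\label{sec:steer}

A \emph{task system of size $w$} consists of at most $2^w$ \emph{options}, partitioned into \emph{tasks}. Each option $o$ has a set $Q_o$ of at most $2^w$ variables and a \emph{test} $s_o$, which is a decision tree of depth at most $w$ with leaf values in $[-1,1]$. In each task, we want the heuristic to find an option whose test has mean close to zero, and to query $Q_o$. It should query no other variable of the system.

\begin{lemma}[Steering]\label{lem:steer}
There is an integer $C_0=C_0(\delta)$ such that the following holds for large $w$. For every task system of size $w$ and every $\eta\in[2^{-w},1/w]$, there is a $\pm1$-valued \emph{controller} $g$, a function of the variables of the system and of new \emph{private} variables, with these properties.
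\begin{enumerate}
\item[(a)] $g$ has depth at most $C_0w$, and $|g(z)|\le2^{-w}$ whenever at most one private variable is fixed.
\item[(b)] With probability $1-O(2^{-w})$ over the smoothing, the following holds with probability $1-O(2^{-w})$ over the input $x$. Start from any state $z^0$ in which the private variables are free. Consider any \emph{run}, meaning a sequence of queries, answered by $x$, each of which satisfies
\[|\partial_ig|\ge\beta\max_j|\partial_jg|-2^{-C_0w}.\]
The run queries only private variables and members of the sets $Q_o$, until it either stops or reaches a state $z^1$ for which there is a set of \emph{selected} options such that:
\begin{enumerate}
\item[(i)] Each task has at most one selected option. The non-private variables fixed in $z^1$ are those fixed in $z^0$ together with $Q_o$ for the selected $o$.
\item[(ii)] The restriction of $g$ to $z^1$ depends only on private variables.
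\item[(iii)] Suppose a task has an option with $|s_o(z^0)|\le\eta$, and its tests do not depend on $Q_{o'}$ for any selected option $o'$ of another task. Then it has a selected option $o^*$, and $|s_{o^*}(z^0)|\le w^2\eta$.
\end{enumerate}
\end{enumerate}
\end{lemma}

The idea is to use a term $(x_u-\theta)s_o$. It gives the variable $u$ the slope $s_o(z)$, so the heuristic can see the mean of the test. If $\theta$ happens to be very close to $p_u$, the term gives almost no slope to the variables of the test. We try many random values of $\theta$, and first make the heuristic discard the unlucky ones.

\subsection{The Controller}

Let $V=4^w$ and write $\Sigma(P)=\sum_{i\in P}x_i$. All switches in this section have error $V^{-60}$, and each has $O(w)$ variables. The private variables are as follows.
\begin{itemize}
\item There is a switch $R_0$, and each option $o$ has switches $X_o$ and $Y_o$. All have modulus $V$.
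\item There is a set $U$ of $O(w)$ \emph{guards}, with $(1-2\delta)^{|U|-1}\le V^{-60}$. Let $\chi=\prod_{i\in U}(2x_i-1)$.
\item Each option has $V^{35}$ \emph{veto cells} and $V^{35}$ \emph{select cells}, so there are at most $V^{36}$ cells. A cell $b$ has two variables $u_b,v_b$ and a switch $R_b$ of modulus $V^{37}$.
\item Each cell also has two \emph{seed} dice, with $V^{20}$ faces and error $V^{-20}$. They choose $\theta_b$ and $\theta'_b$ from an evenly spaced grid spanning $[\delta/2,1-\delta/2]$. Let $\xi_b=x_{u_b}-\theta_b$ and $\xi'_b=x_{v_b}-\theta'_b$.
\end{itemize}
Note that $|\xi_b|\ge\delta/2$ once $u_b$ is fixed, and likewise for $\xi_b'$. For a cell $b$ of option $o$, define
\begin{align*}
\text{veto:}\quad T_b&=\xi_b\big(Y_os_o+V^2\xi_b'(1+\Sigma(P_b))\big),& P_b&=X_o\cup Y_o,\\
\text{select:}\quad T_b&=X_o\,\xi_b\big(w\eta+V^2\xi_b'(1+\Sigma(P_b))\big),& P_b&=Q_o\cup Y_o\cup\bigcup_{o'}(X_{o'}\cup Y_{o'}),
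\end{align*}
where $o'$ ranges over the other options of the same task. In both cases $|P_b|<V$. Let
\begin{align*}
F_1&=R_0\sum_b\xi_b\xi_b'\,(1+\Sigma(R_b))+V^{-15}\,\Sigma(U)+\chi\cdot\big(V^{42}+V^{40}\,\Sigma(R_0)\big),\\
F_2&=\sum_bR_bT_b,\qquad\qquad F=V^{50}\,\Sigma(\text{seed variables})+F_1+V^{-100}F_2 .
\end{align*}
In every product the factors use disjoint variables, so means multiply. We have $|F_1|=O(V^{42})$ and $|F_2|=O(V^{77})$ everywhere.

Expand all the sums, keeping switches, tests, $\xi_b$, $\xi_b'$ and $\chi$ as factors. After padding with zeros, $F$ is a sum of $V^{38}$ terms, each bounded by $V^{50}$ and each of depth $O(w)$. To compute $g$, roll a private \emph{mixing die} of error $V^{-200}$ that picks a term $t$ and an integer $j\in[V^{200}]$. Output $+1$ if $jV^{-200}\le(1+V^{-51}t(x))/2$, and $-1$ otherwise. Whenever at most one variable of the mixing die is fixed,
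\[g(z)=V^{-89}F(z)\pm O(V^{-200}).\]
Since $|F|\le V^{88}$, this proves (a) for a suitable $C_0\ge400$. It also shows that, while the mixing die is untouched, every query of a run satisfies
\begin{equation}\label{eq:run}
|\partial_iF|\ge\beta\max_j|\partial_jF|-O(V^{-111}).
\end{equation}
At each step below, \eqref{eq:run} rules out all variables that do not occur in $F$. So the mixing die stays untouched until $z^1$.

\paragraph{Good biases and inputs.}
With probability $1-O(w^2/V)$ over the smoothing, the biases of distinct guards differ by at least $1/V$. Fix such a $p$. Let
\[d_b=\max(|p_{u_b}-\theta_b|,\ |p_{v_b}-\theta_b'|).\]
Call $b$ \emph{quiet} if $d_b\le V^{-14}$, and \emph{silent} if $d_b\le V^{-17}$. Over the choice of $x$, cells are independent. Each is quiet with probability $O(V^{-28})$ and silent with probability $\Omega(V^{-34})$. Hence, except with probability $O(2^{-w})$:
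\begin{itemize}
\item every option has a silent veto cell and a silent select cell;
\item at most $V^8$ cells are quiet, by Markov's inequality, as $O(2^wV^7)$ are expected;
\item all the switches $R_0,R_b,X_o,Y_o$ vanish on $x$.
\end{itemize}
Fix such an $x$. By~\eqref{eq:run}, the run begins by querying exactly the seed variables. We follow it from there for as long as it continues.

\subsection{Unlucky Cells are Discarded}

Call a cell \emph{open} if $u_b$ and $v_b$ are free. Call it \emph{exhausted} if $u_b$, $v_b$ and all of $R_b$ are fixed. Otherwise call it \emph{busy}.

\begin{lemma}\label{lem:sieve}
The run next queries only variables of $F_1$, until $U$ and $R_0$ are entirely fixed. At that point every cell is either exhausted, or is open and quiet with $R_b$ untouched. Every silent cell is of the second kind.
\end{lemma}

\begin{proof}
In this proof slopes refer to $F_1$. Inequality~\eqref{eq:run} holds for $F_1$ with additive error $O(V^{-23})$.

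\paragraph{Some guard has a noticeable slope.}
Suppose that some guard is free and $R_0$ is untouched. Let $\Gamma$ be the largest absolute slope of a guard, let $\mu_i=2p_i-1$, and let $h\in[V^{42},2V^{42}]$ be the mean of $V^{42}+V^{40}\Sigma(R_0)$. Every free guard $i$ satisfies
\begin{equation}\label{eq:guard}
\mu_i\,\partial_iF_1=V^{-15}\mu_i+2h\chi(z).
\end{equation}
If two guards are free, subtracting their equations gives $2\Gamma\ge V^{-15}\cdot2/V$. If only one is free, then $\Gamma\ge2h-V^{-15}$. In both cases $\Gamma\ge V^{-16}$, so a variable of slope $o(\Gamma)$ is not queried. This excludes:
\begin{itemize}
\item variables that do not occur in $F_1$;
\item variables of $R_0$: their slope is at most $V^{40}|\chi(z)|+V^{-23}=O(\Gamma/V)$, because~\eqref{eq:guard} gives $2h|\chi(z)|\le(1+V)\Gamma$;
\item variables of $R_b$ for an open quiet cell $b$, whose slope is $O(V^{-28})$;
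\item $u_b$ and $v_b$ for an open silent cell $b$, whose slope is $O(wV^{-17})$.
\end{itemize}
In particular, $R_0$ stays untouched until all guards are fixed.

\paragraph{No cell is busy when a guard is queried.}
A busy cell has a variable of slope $\Omega(1)$. This is the free one of $u_b,v_b$ if there is one, and otherwise any free variable of $R_b$. An open cell that is not quiet has a variable of slope at least $V^{-14}/2$. The first guard to be queried has slope $(1+o(1))V^{-15}$, by the choice of $|U|$. So at that moment no cell is busy, and from then on every open cell is quiet.

Now suppose a guard has just been queried, no cell is busy, and some guard is still free. If the next query is a guard, then still no cell is busy. Otherwise the next query is in an open quiet cell and has slope $o(1)$, which forces $\Gamma=o(1)$. The value of $\Gamma$ does not change until the next guard is queried. So no cell can be busy at that moment either.

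\paragraph{Finishing.}
Once all guards are fixed, each free variable of $R_0$ has slope $V^{40}\pm O(V^{38})$, and all other slopes are $O(V^{38})$. So the run now queries exactly $R_0$.
\end{proof}

\subsection{Good Options are Selected}

\begin{proof}[Proof of Lemma~\ref{lem:steer}(b)]
After Lemma~\ref{lem:sieve}, $F_1$ is constant and exhausted cells have $R_b=0$. Call the other cells \emph{survivors}. There are at most $V^8$ of them, and every option has a survivor of each type. From now on slopes refer to $F_2$, for which~\eqref{eq:run} holds with additive error $O(V^{-11})$.

To \emph{fire} a survivor $b$ is to query $u_b$, then $v_b$, and then the free variables of $P_b$. An option is \emph{selected} once one of its select cells has fired. We show by induction that the run fires survivors one after another, and that $X_o$ stays untouched for every selected $o$. This continues as long as some unfired select survivor has its switch $X_o$ untouched. We let $z^1$ be the first state between firings with no such survivor. Between firings, each $X_o$ and $Y_o$ is either untouched or fixed to zero.

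\paragraph{Cells not currently firing.}
The switches $R_b$ of the survivors are untouched. A cell that has fired contributes $R_b$ or $R_bX_o$ times a constant of size $O(V^3)$, so its slopes are $O(V^{-57})$. An unfired survivor contributes $\xi_b(z)=O(V^{-14})$ times a factor that is $O(V^4)$ at all adjacent states. Its slopes are thus $O(V^{-10})$, except that the slope of $u_b$ is the mean of
\begin{equation}\label{eq:trigger}
R_bY_os_o\quad\text{(veto)}\qquad\text{or}\qquad R_bX_o\,w\eta\quad\text{(select)},
\end{equation}
up to $O(V^{-10})$. This is always $O(V)$. Apart from~\eqref{eq:trigger}, all these cells together contribute $O(V^{-2})=o(\eta)$ to any slope.

\paragraph{One firing.}
Between firings and before $z^1$, some variable has slope $(1+o(1))w\eta$. So the next query is $u_b$ for an unfired survivor $b$ whose switch $Y_o$ (veto) or $X_o$ (select) is untouched. In the veto case, no option of the task has been selected. In the select case, no \emph{other} option of the task has been selected. Either way, $P_b$ avoids the switch $X_{o'}$ of every selected $o'$, and in the select case it avoids $X_o$.

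After $u_b$ is fixed, $v_b$ has slope $\Omega(V^2)$ and all other slopes are $O(V)$, so $v_b$ is queried. After that, every free variable of $P_b$ has slope $\Omega(V^2)$ and all other slopes are $O(V)$. So $b$ fires. This completes the induction and proves (i).

\paragraph{Property (ii).}
At $z^1$, every option is either selected or has $X_o$ fixed to zero. In both cases $Y_o$ is fixed to zero. The terms of $F$ that involve non-private variables have a factor $Y_os_o$, or a factor $X_ox_i$ with $i\in Q_o$. Each of these terms now vanishes or has $x_i$ fixed. Hence $g$ depends only on private variables.

\paragraph{Property (iii).}
Consider the period before any option of the given task is selected. Its tests keep their initial means. The switches $X_o$ and $Y_o$ can be touched only by a veto cell of $o$, which fixes both. If $|s_o(z^0)|\le\eta$, then by~\eqref{eq:trigger} the variables $u_b$ of the veto cells of $o$ have slope $o(w\eta)$, so those cells do not fire. Thus $X_o$ stays untouched in this period, and some option $o^*$ must be selected by $z^1$.

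When the first select cell of $o^*$ starts to fire, $X_{o^*}$ is untouched. So $Y_{o^*}$ is untouched as well, and $o^*$ has an unfired veto survivor. Comparing the two slopes in~\eqref{eq:trigger} gives $|s_{o^*}(z^0)|=O(w\eta)\le w^2\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We use controllers of sizes $w_1,\dots,w_J$. Here $w_1=\Theta(\log k)$ is a multiple of $4$ chosen below, $w_{l+1}=2C_0w_l$, and $J$ is the largest index with $w_{J+1}\le k$. Let $\eta_l=2^{-\alpha w_l}$, where $\alpha\le\frac14$ is the absolute constant of Lemma~\ref{lem:tune}. Fix an integer $r\ge8C_0^2\alpha^{-1}\log_2(16/\delta)$, so that
\begin{equation}\label{eq:r}
\eta_l^{r/2}\le(\delta/16)^{w_{l+2}}\le 2^{-w_{l+2}}\qquad\text{and}\qquad\eta_J^{r/2}\le(\delta/16)^k .
\end{equation}

\subsection{Shallow Dice Can Be Tuned}

A \emph{tunable die} with $M$ faces is built as follows. For each face $e\ne0$ and each level $l\in[J]$, take $w_l/4$ fresh variables with label $(e,l)$. Let $\mathcal T$ be the set of all of them, so $|\mathcal T|\le Mk$. Let $\gamma=1/(M|\mathcal T|K)$, where $K$ is chosen below. Each $t\in\mathcal T$ has two \emph{trim switches} $R_t^+$ and $R_t^-$, with modulus $K$, error $\gamma^3$, and the label of $t$.

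To evaluate the tunable die, roll a die of error $\gamma^3$ that picks $(d,t)\in\Z_M\times\mathcal T$, and let $e$ be the face in the label of $t$. The output is $d$, with two exceptions:
\begin{itemize}
\item if $d=0$, $x_t=1$ and $R_t^+\ne0$, the output is $e$;
\item if $d=e$, $x_t=1$ and $R_t^-\neq0$, the output is $0$.
\end{itemize}
A face $e\ne0$ therefore has probability
\[\Pr[d=e]+\sum_{t\text{ with face }e}(\gamma_t^+p_t-\gamma_t^-p_t),\]
where $\gamma_t^+$ and $\gamma_t^-$ equal $\gamma\pm O(\gamma^3)$ and do not depend on the biases of $\mathcal T$. Call $\gamma_t^+p_t$ and $-\gamma_t^-p_t$ the \emph{weights} of $R_t^+$ and $R_t^-$. The \emph{defect} of a face $e\neq0$ in a state is its probability minus $1/M$. Initially it has absolute value $O(|\mathcal T|\gamma^3)\le\gamma^2$. Fixing a trim switch to zero subtracts its weight from the defect of its face. The event that the output is $e$ does not depend on the trim switches of other faces.

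\begin{lemma}\label{lem:tune}
There is an absolute constant $\alpha\in(0,\frac14]$ such that the following holds for large $k$ and each label $(e,l)$. With probability at least $1-2\eta_l$ over the smoothing, every number in $[-\gamma^2,\gamma^2]$ is within $\eta_l$ of the total weight of some set of trim switches with that label.
\end{lemma}

\begin{proof}
Condition on all biases outside $\mathcal T$, and let $N=w_l/4$. Cut $[0,1]$ into $\lceil4/c\rceil$ equal intervals. Within each interval, pair up the variables of this label whose centers lie in it. This gives at least $N/3$ disjoint pairs $(t,t')$ with $|\hat p_t-\hat p_{t'}|\le c/4$.

For such a pair let $W=\gamma_t^+p_t-\gamma_{t'}^-p_{t'}$. Call the pair \emph{useful} if $|p_{t'}-\hat p_{t'}|\le c/4$ and $W\in I=[-c\gamma/4,c\gamma/4]$. Given any $p_{t'}$ meeting the first condition, $W$ is uniform on an interval of radius $(1+o(1))c\gamma$ whose midpoint has absolute value at most $(\frac12+o(1))c\gamma$. This interval contains $I$. So the pairs are independently useful with probability at least $\frac1{20}$, and given that a pair is useful, $W$ is uniform on $I$.

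By a Chernoff bound, at least $N/100$ pairs are useful except with probability $e^{-\Omega(N)}$, with an absolute constant in the exponent. Apply Fact~\ref{fact:lueker} to these pairs, scaled by $c\gamma/4\in[\gamma^2,1]$.
\end{proof}

A \emph{compound die} is the sum modulo $M$ of $r+1$ tunable dice on disjoint variables. It has one \emph{level-$l$ tuning task} for each summand and each face $e\ne0$. The options are the $2^{w_l/2}$ sets of trim switches of that summand with label $(e,l)$. For such a set $o$, let $Q_o$ consist of the variables of its switches. The test $s_o$ is $\Ind[\text{summand}=e]-1/M$, with the switches in $o$ replaced by zero. Its mean is the defect that would result from turning them off.

\paragraph{The remaining parameters.}
We will use $\poly(k)$ compound dice with $\poly(k)$ faces each, where the polynomials depend only on $r$. So there are $\poly(k)$ trim switches, and we let $K$ be $k^2$ times this bound. Then $1/\gamma\le\poly(k)$, and every compound die has depth $O(\log k)$. None of these bounds depends on $w_1$. We can therefore take $w_1$ to be a large enough multiple of $\log k$ that, for every die and level,
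\begin{equation}\label{eq:w1}
w_l^2\eta_l\le\gamma^2\qquad\text{and}\qquad2Mw_l^2\eta_l\le\eta_l^{1/2}.
\end{equation}
We also take it large enough that $2^{w_1}\ge k^4$, that the level-$l$ task systems below have size $w_l$, and that Lemma~\ref{lem:tune} holds for all tunable dice and labels at once with probability $1-k^{-2}$.

A compound die is \emph{tuned at level $l$} in a state if all defects of its summands have absolute value at most $w_l^2\eta_l$. Each summand is then within $\ell_1$ distance $\eta_l^{1/2}$ of the uniform law $\mathsf u$. In an adjacent state, $r$ of the summands keep their laws $\nu_1,\dots,\nu_r$. Since
\[\nu_1*\dots*\nu_r-\mathsf u=(\nu_1-\mathsf u)*\dots*(\nu_r-\mathsf u),\]
and a further convolution does not increase the distance to $\mathsf u$, we obtain the following.

\begin{fact}\label{fact:compound}
If a compound die is tuned at level $l$ in $z$, then at every state adjacent to $z$ its law is within $\ell_1$ distance $\eta_l^{r/2}$ of uniform.
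\end{fact}

\subsection{After Calibration, Memory Bits are Queried First}

We now define the main part $\Phi$ of the target. It has address bits $a\in\zo^m$, where $m\le k$, and $2^m$ memory bits $y$. Recall that $G(a,y)=2y_a-1$. All dice in this subsection are compound dice.

\paragraph{Storing a bias.}
Let $\Lambda$ be the multiset that has $k$ copies of $-1$, and $\pi$ copies of $1/\pi$ for each of the first $k$ primes $\pi$. It has at most $2k^3$ elements. The product $\Pi$ of these primes is at least $2^k$. By the Chinese remainder theorem, every multiple of $1/\Pi$ in $[0,1)$ is the sum of a sub-multiset of $\Lambda$.

For each $i\in[m]$ and each element $\lambda$ of $\Lambda$, take a \emph{digit die} $E_{i,\lambda}$ with $k^6/|\lambda|$ faces. Take also a die $E_{i,*}$ with $k^6$ faces, and a die that picks an element of $\Lambda\cup\{*\}$. Define
\[Z_i=\begin{cases}\mathrm{sign}(\lambda)\cdot\Ind[E_{i,\lambda}=0]&\text{if $\lambda\in\Lambda$ is picked,}\\-a_i\cdot\Ind[E_{i,*}=0]&\text{if $*$ is picked.}\end{cases}\]
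Let $\Lambda_i\subseteq\Lambda$ have sum $q_i$. Suppose the dice $E_{i,\lambda}$ with $\lambda\notin\Lambda_i$ are fixed to nonzero faces, and the other dice are exactly uniform. Then, given $a_i$, the mean of $Z_i$ is $(q_i-a_i)/B$, where $B=(|\Lambda|+1)k^6$.

The \emph{copy task} for $i$ has $O(1/\eta_J)$ options. They are sub-multisets $\Lambda_i$ whose sums $q_i$ lie in $[0,1]$ and come within $\eta_J$ of every point of $[0,1]$. The test of an option is $a_i-q_i$. Its set $Q_o$ consists of all variables of the dice $E_{i,\lambda}$ with $\lambda\notin\Lambda_i$.

\paragraph{Sampling a Taylor term.}
Let $\mathcal P$ be the set of pairs $(S,\omega)$ with $S\subseteq[m]$, $|S|\le r$ and $\omega\in\zo^S$, and let $|\omega|$ be the number of ones in $\omega$. Roll a die that picks $(S,\omega)\in\mathcal P$, and a die $E'$ with faces $0,\dots,B^r-1$. Let
\[\rho=(-1)^{|S|-|\omega|}\cdot\Ind[E'<B^{|S|}]\cdot\prod_{i\in S}Z_i .\]
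If $\rho=0$, replace it by a sign chosen with a two-faced die. Finally, let
\[\Phi=\rho\cdot G(a^{S\to\omega},y).\]
An evaluation of $\Phi$ reads at most $2r+3$ dice, the address bits, and one memory bit. So $\Phi$ has depth $m+O(\log k)$. Let $L=|\mathcal P|B^r$, and note that $k^6\le L\le\poly(k)$.

Call a state \emph{calibrated} if the address bits are free and there are sub-multisets $\Lambda_i$ with sums $q_i$ such that:
\begin{itemize}
\item $|q_i-p_{a_i}|\le\eta_J^{1/2}$ for all $i$;
\item the dice $E_{i,\lambda}$ with $\lambda\notin\Lambda_i$ are entirely fixed and show nonzero faces;
\item all other dice of $\Phi$ are tuned at level $J$.
\end{itemize}

\begin{lemma}\label{lem:memory}
In a calibrated state $z$ we have $|\Phi(z)|\le k^{-2}$. Every free memory bit has slope at least $(\delta/2)^k/L$ in $\Phi$, and every other variable has slope at most $2(\delta/4)^k$.
\end{lemma}

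\begin{proof}
Consider a state adjacent to $z$, and let $\bar a$ and $\bar y$ be its address and memory coordinates. By Fact~\ref{fact:compound}, replacing the tuned dice by exactly uniform ones changes the mean of $\Phi$ by at most $\poly(k)\eta_J^{r/2}$. After this replacement, the mean is
\[\frac1L\sum_{|S|\le r}\ \prod_{i\in S}(q_i-\bar a_i)\cdot\partial_SG(\bar a,\bar y),\qquad\text{where}\quad\partial_SG(a,y)=\sum_{\omega\in\zo^S}(-1)^{|S|-|\omega|}G(a^{S\to\omega},y).\]
Here we used that $\partial_SG$ does not depend on the address bits in $S$.

Since $G$ is multilinear, the same sum over \emph{all} $S\subseteq[m]$ equals $G(q,\bar y)/L$, by Taylor's formula. At most one address bit is fixed. So when $|S|>r$, at least $r$ of the factors $|q_i-\bar a_i|$ are at most $\eta_J^{1/2}$, and the others are at most $1$. Also $|\partial_SG|\le2^{|S|}$. The omitted terms thus total at most $3^m\eta_J^{r/2}$. By~\eqref{eq:r}, at every state adjacent to $z$ the mean of $\Phi$ is
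\[G(q,\bar y)/L\ \pm\ (\delta/4)^k .\]
The function $G(q,\cdot)$ is bounded by $1$ and depends only on the memory bits. Each of them has slope at least $2(\delta/2)^m$ in it, because $q_i\in[\delta/2,1-\delta/2]$. All three claims follow.
\end{proof}

\subsection{The Heuristic Calibrates the Target}

Let $M_0=J+2k^3$. The \emph{master die} is $D=D_*+D_0+D_1$ modulo $M_0$. Here $D_*$ is a die of error $2^{-w_2}$ from Lemma~\ref{lem:die}, and $D_0,D_1$ are compound dice. Let $\sigma$ be $0$ when $D\in[J]$, $+1$ on $k^3$ of the other faces, and $-1$ on the rest.

For $l<J$, let $g_l$ be the controller for the level-$l$ tuning tasks of $D_{l\bmod2}$. Let $g_J$ be the controller for the copy tasks together with the level-$J$ tuning tasks of all dice of $\Phi$. The controller $g_l$ has parameters $w_l,\eta_l$ and its own private variables. Our target is
\[f=f_k=\sum_{l=1}^J\Ind[D=l]\,g_l+\sigma\,\Phi .\]

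\begin{proof}[Proof of Theorem~\ref{thm:main}]
The master die has depth $O(\log k)$, each $g_l$ has depth at most $C_0w_J\le k/2$, and $\Phi$ has depth $m+O(\log k)$. So we can choose $m=k-O(\log k)$ such that $f$ has depth at most $k$. (For the finitely many $k$ that are too small for the construction, let $f_k$ be constant.)

\paragraph{Good biases and inputs.}
With probability at least $1-1/k$, the biases satisfy Fact~\ref{fact:generic}, all instances of Lemma~\ref{lem:tune}, and Lemma~\ref{lem:steer}(b) for all $g_l$. Fix such biases. Call an input $x$ \emph{good} if Lemma~\ref{lem:steer}(b) applies to it for all $g_l$, all trim switches vanish on it, and no digit die shows $0$.

There are at most $2k^4$ digit dice. Each shows $0$ with probability at most $2k^{-6}$, since this bounds the probability of every face of any one of its summands. With the choices of $K$ and $w_1$, it follows that $x$ is good with probability $1-O(k^{-2})$.

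Fix a $\beta$-greedy tree. Turn every node at which $f$ is constant into a correctly labeled leaf. This increases neither the size nor the error. By Fact~\ref{fact:generic}, every remaining query has nonzero slope. We now follow the path of a good input.

\paragraph{The controllers act in order.}
We claim that, for as long as it lasts, the path goes through phases $1,\dots,J$, and that at the start of phase $l$:
\begin{enumerate}
\item The only fixed variables are private variables of $g_1,\dots,g_{l-1}$ and entire trim switches of $D_0,D_1$ of levels below $l$.
\item The restrictions of $g_1,\dots,g_{l-1}$ depend only on their private variables, which we call \emph{spent}.
\item Every tunable die has defects of absolute value at most $\gamma^2$. If $l\ge2$, then $D_{(l-1)\bmod2}$ is tuned at level $l-1$.
\end{enumerate}
This holds at the root for $l=1$. Assume it for $l$. Let $D^\circ=D_*$ if $l=1$, and $D^\circ=D_{(l-1)\bmod2}$ otherwise. The restrictions of $g_1,\dots,g_l$ and $\Phi$ do not depend on the variables of $D^\circ$.

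Suppose that so far this phase has queried only spent variables, private variables of $g_l$, and members of the sets $Q_o$ of $g_l$. Let $z'$ be adjacent to the current state. At $z'$, the summand $D^\circ$ is within $2^{-w_{l+1}}$ of uniform. This is the definition of $D_*$ when $l=1$, and otherwise follows from Fact~\ref{fact:compound} and~\eqref{eq:r}. The same bound holds for $D$, even conditioned on all variables outside $D^\circ$. For $j>l$, Lemma~\ref{lem:steer}(a) bounds the mean of $g_j$ by $2^{-w_j}$, even conditioned on all variables of $D$. Hence
\begin{equation}\label{eq:phase}
|\sigma(z')|\le2^{-w_{l+1}}\qquad\text{and}\qquad f(z')=\frac1{M_0}\sum_{j\le l}g_j(z')\pm3\cdot2^{-w_{l+1}}.
\end{equation}
So every free variable $i$ that is not spent satisfies
\[|M_0\,\partial_if-\partial_ig_l|\le6M_02^{-2C_0w_l}\le\tfrac12\,2^{-C_0w_l}.\]
Spent variables do not occur in $g_l$. If we ignore queries to them, the path is therefore a run for $g_l$. By Lemma~\ref{lem:steer}, our supposition persists after the next query. The phase ends when the run reaches $z^1$.

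Let $l<J$. By item~3 and Lemma~\ref{lem:tune}, each tuning task starts with an option whose test has mean at most $\eta_l$ in absolute value. Its tests do not depend on the sets $Q_o$ of other tuning tasks. So by (iii) it has a selected option. The switches of that option vanish on $x$, so the new defect has absolute value at most $w_l^2\eta_l\le\gamma^2$. Together with (i) and (ii), this gives items 1--3 for $l+1$.

Let $l=J$. No set $Q_o$ contains an address bit, so each copy task has a selected option with $|q_i-p_{a_i}|\le w_J^2\eta_J\le\eta_J^{1/2}$. The digit dice that these options fix show nonzero faces. The selected copy options do not touch any other die of $\Phi$, so each of those dice becomes tuned at level $J$, as before. Thus phase $J$ ends in a calibrated state, in which every controller depends only on its private variables.

\paragraph{The state stays calibrated.}
After phase $J$, every free variable of $\Phi$ has $\partial_if=\sigma(z)\,\partial_i\Phi$. Suppose a variable of $\Phi$ is queried in a calibrated state at depth less than $2^m$. Its slope is nonzero, so $\sigma(z)\ne0$. Some memory bit is still free. By Lemma~\ref{lem:memory}, the slope of that bit is at least $2^{k-1}/L>1/\beta$ times the slope of every non-memory variable of $\Phi$. So the query is a memory bit. Fixing a memory bit, or a variable outside $\Phi$, preserves calibration.

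\paragraph{Small trees have trivial accuracy.}
Suppose a good input reaches a leaf $z$ of depth at most $2^m$. Either the leaf lies within one of the phases, or it is calibrated. By~\eqref{eq:phase} or Lemma~\ref{lem:memory}, we have $|\sigma(z)\Phi(z)|\le k^{-2}$.

Choose $C$ so that $2^k/k^C\le\delta2^m$. If the tree has at most $2^{2^k/k^C}$ leaves, then a random input reaches depth greater than $2^m$ with probability at most $2^{\delta2^m}(1-\delta)^{2^m}=o(k^{-2})$. At every leaf,
\[|f(z)|\le\Pr[D\in[J]\mid z]+|\sigma(z)\Phi(z)|.\]
Also $\Pr[D\in[J]]\le J/M_0+2^{-w_2}=O(k^{-2})$. Averaging over the leaves gives $\E|f(z)|=O(k^{-2})$. By~\eqref{eq:error}, the error is at least $\frac12-O(k^{-2})\ge\frac12-\frac1k$.
\end{proof}

\section{Conclusion}

Smoothing keeps greedy heuristics away from irrelevant variables. For general depth-$k$ targets, we have shown that the depth bound obtained from this fact alone is within a factor $\poly(k)$ of the truth. Our targets are artificial and our constants are large, so the result limits what can be proved in this model and does not predict behavior on real data.

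Two questions remain. Is the factor $\poly(k)$ necessary, or can depth $\Omega(2^k)$ be forced? And can a single target force depth $2^{k-o(k)}$ under \emph{every} balanced product distribution? Our proof does not show this, mainly because Lemma~\ref{lem:tune} needs random biases.

\end{document}
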